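# Planning with Binarized Neural Network Transition Models Is Hard for Almost All Weights under Worst-Case Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Say, Devriendt, Nordström and Stuckey proved that planning with a fully connected binarized neural network (BNN) is NP-complete, by writing a formula into its weights. We show that the weights need not be designed at all. Take any sufficiently wide BNN of fixed depth and flip each weight independently with a fixed probability $0<p\le 1/2$. With overwhelming probability, a randomized reduction can then set the batch normalization parameters so that planning is NP-hard for unary horizons and PSPACE-hard for binary horizons. Width polynomial in the instance size and the number of actions suffices. One action is enough, and neither hidden layers nor global constraints are needed. For one action and width $N$, we further prove hardness under non-uniform reductions for *every* family containing a $2^{-cN^2}$ fraction of the weight assignments, where $c>0$ depends only on the depth. This exponent is optimal up to the constant. In these results the normalization is chosen after the weights and may use scalings of both signs. For uniformly random weights, biases alone suffice.

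**Keywords:** automated planning · binarized neural networks · computational complexity · random weights · batch normalization

## 1 Introduction

When the dynamics of a system are unknown, a planner can learn a transition function from data and then search for a plan in the learned model. Binarized neural networks (BNNs) [8] suit this approach because the resulting search problem has compact Boolean encodings. Say et al. [12] proved that its feasibility version is NP-complete for fully connected BNNs. Their reduction stores a 3-CNF formula in the weights, and uses global constraints to tie action variables together in pairs.

Weights of this form are very rare. The theorem therefore leaves open whether planning is easy for most weights, or at least for some large family of them.

We rule out both possibilities, under standard complexity assumptions, for planners that must handle every batch normalization. First, we show that a random perturbation of *any* sufficiently wide BNN can be programmed through its normalization alone. This gives NP-hardness, and PSPACE-hardness for binary horizons, at every depth and without global constraints. Second, we obtain NP-hardness for perturbed weights in the setting of the original reduction: one hidden layer, one state variable and one time step. Third, for fixed depth, one action and width $N$, we show that the largest tractable families contain a $2^{-\Theta(N^2)}$ fraction of the weights, unless NP has polynomial-size circuits.

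Section 2 gives the definitions and Section 3 states the results. Sections 4 and 5 treat networks with and without hidden layers, and Section 6 treats dense families. Section 7 discusses earlier work and the origins of the techniques.

## 2 Planning with BNN Transition Models

### 2.1 Problem Definition

We follow [12], writing Boolean values as $\pm1$. A planning problem has $n$ state variables, $m\ge1$ action variables, a transition function given by a BNN, an initial state, linear global constraints, a linear goal condition and a horizon $H$. A *plan* assigns the actions at times $1,\dots,H$ so that the constraints hold at each step and the state at time $H+1$ meets the goal. We study whether a plan exists.

A problem is *plain* if it has no global constraints and its goal is that one specified state variable equals $1$.

### 2.2 Binarized Neural Networks

A BNN has layers $1,\dots,L$. Layer 1 holds the state and the actions, and layer $L$ holds the next state, so $L=2$ means that there is no hidden layer. Consecutive layers are fully connected by weights $w_{ij}\in\{\pm1\}$ from neuron $i$ to neuron $j$. A neuron with weighted input sum $\Delta$ outputs
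$$\operatorname{sgn}(\gamma\Delta+\beta),\qquad \operatorname{sgn}(0)=1 .$$
This is the batch-normalized neuron of [12] with $\mu=0$ and $\sigma^2+\epsilon=1$. A *normalization* assigns a scaling $\gamma\in\{\pm1\}$ and a rational bias $\beta$ to every neuron in layers $2,\dots,L$.

To *freeze* a neuron, we give it $\gamma=1$ and a bias so negative that it always outputs $-1$. A frozen state variable also starts at $-1$. Frozen neurons contribute known constants to other neurons. We absorb these into the biases and omit them from all sums.

For rational $p\in(0,1/2]$, a *$p$-perturbation* of weights $W^0$ flips each weight independently with probability $p$. The case $p=1/2$ gives uniformly random weights. Our algorithms may toss coins of rational bias, which fair coins imitate with exponentially small error.

### 2.3 Threshold Programs

A *$k$-program* is a map $F:\{\pm1\}^k\times\{\pm1\}\to\{\pm1\}^k$ that updates $k$ *registers* by
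$$F_y(x,a)=\operatorname{sgn}(Q_y(x,a)+b_y).$$
Here $Q_y$ is a linear form with coefficients in $\{-1,0,1\}$, the integer $b_y$ satisfies $|b_y|\le k$, and $Q_y+b_y$ is never zero. We can always increase $k$ by adding constant registers.

*Example 1.* In the 2-program $F_1=\operatorname{sgn}(a)$, $F_2=\operatorname{sgn}(x_1+x_2+1)$, the first register copies the action and the second computes a disjunction. From $(-1,-1)$, two steps are needed to reach $x_2=1$. □

A BNN *simulates $F$ with delay $\tau$* if it has a list $X$ of $k$ state variables, and fixed initial values for its other state variables, with the following property. For every initial value of $X$ and every action sequence, the values $x^t$ of $X$ at times $\tau t+1$ satisfy $x^{t+1}=F(x^t,a)$, where $a$ is the first action variable at time $\tau t+1$.

The next lemma is standard.

**Lemma 1.** *Let $\mathcal L\in\mathrm{PSPACE}$. For each length $\ell$, one can construct in time polynomial in $\ell$ a program, a register $y$ and a number $H_0$, and from each word $\omega$ of length $\ell$ an initial value $x(\omega)$, such that $\omega\in\mathcal L$ if and only if some actions make register $y$ equal to $1$ after exactly $H_0$ steps from $x(\omega)$. If $\mathcal L\in\mathrm{NP}$, then $H_0$ is polynomial in $\ell$. Only one register reads the action, and it copies it.*

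*Proof.* Take a polynomial-space one-tape machine for $\mathcal L$ with at most two choices per move, running in polynomial time if $\mathcal L\in\mathrm{NP}$. We may assume that its first move is deterministic and that it accepts by remaining forever on a blank first cell in an accepting state.

Encode a configuration by one indicator bit for each cell and each possible content of that cell, including the control state if the head is there. Each bit of the next configuration depends on constantly many current bits and on the choice. Write it in disjunctive normal form.

Use one register per configuration bit, one per term, and one choice register that copies the action. A conjunction of $r$ literals with sum $\Delta$ is $\operatorname{sgn}(\Delta-r+1)$. A disjunction of $r$ terms with sum $\Delta$ is $\operatorname{sgn}(\Delta+r-1)$. Both arguments are odd. Two program steps perform one move, whatever the term registers initially contain. Let $H_0$ be twice the time bound and let $y$ indicate acceptance. □

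## 3 Theoretical Results

We begin with the worst case, which is a routine extension of [12].

**Proposition 1.** *Feasibility is NP-complete for unary $H$ and PSPACE-complete for binary $H$, even for plain problems with one action and any fixed $L\ge2$.*

*Proof.* For membership, guess the actions one step at a time, storing the current state and a counter. For binary $H$, apply Savitch's theorem.

For hardness, represent each register of Lemma 1 by two equal neurons in every layer. As in [12], a pair of weights then realizes any coefficient in $\{-2,0,2\}$. In layer 2 the choice register computes $\operatorname{sgn}(a)$, and every other register computes $\operatorname{sgn}(2(Q_y+b_y)+a)=F_y$. Later layers copy these values. □

In our main results the reduction cannot design the weights.

**Theorem 1.** *For every $L\ge2$ there are a constant $c_L$ and a randomized polynomial-time algorithm with the following property. Let $F$ be a $k$-program. Let $W^0$ be any weights of an $L$-layer BNN with $m\le k$ actions whose layers $2,\dots,L$ have width at least*
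$$(k/p)^{c_L}\ \text{ if } L\ge3,\qquad (k/p)^{c_2/p}\ \text{ if } L=2 .$$
*Let $W$ be a $p$-perturbation of $W^0$. Given $F,W^0,p$ and $W$, the algorithm outputs a normalization under which $W$ simulates $F$, with probability at least $1-2^{-k}$ over $W$ and its own coins.*

*The delay is $1$ for $L\ge3$ and $2$ for $L=2$. If $p=1/2$, all scalings equal $1$.*

The algorithm also supplies $X$ and the initial values of the other state variables. By Lemma 1, a single normalized network thus encodes all length-$\ell$ instances of a language in NP or PSPACE. Only the initial state depends on the instance.

**Corollary 1.** *Fix $L\ge2$, $p$, and a polynomial-time constructible sequence $W^0_N$ of weights with $L$ layers, one action and width $N$. Say that a polynomial-time planner succeeds on $W$ if it decides all plain problems with weights $W$, under all normalizations.*

*(a) If it succeeds for unary horizons on a $p$-perturbation of $W_N^0$ with probability at least $N^{-O(1)}$, then $\mathrm{NP}=\mathrm{RP}$.*

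*(b) If it does so for binary horizons with probability at least $2/3$, then $\mathrm{PSPACE}=\mathrm{BPP}$.*

*Proof.* Given a word of length $\ell$, apply Lemma 1 with $k\ge\ell$. Sample $W$ at a sufficient polynomial width, apply Theorem 1, and call the planner. This proves (b).

For (a), extract a plan by trying both first actions and querying the successor state with a shorter horizon. Accept only if the resulting choices make the machine of Lemma 1 accept. There are no false positives, and the success probability is at least $N^{-O(1)}-2^{-k}$. Polynomially many repetitions suffice. □

The reduction of [12] has $L=3$ and $n=H=1$. The next theorem covers that setting by a reduction from the NP-complete problem Max-Cut.

**Theorem 2.** *Fix $L\ge3$. Let $W$ be a $p$-perturbation of any weights with $L$ layers, $m\ge2$ actions, $n\ge1$ state variables, and hidden widths at least a suitable polynomial in $m/p$. Given $W$, $p$, a graph on $m$ vertices and an integer $r$, a randomized polynomial-time algorithm produces a plain problem with weights $W$ and $H=1$. With probability at least $1-2^{-m}$, its plans are exactly the cuts with at least $r$ edges. If $p=1/2$, all scalings equal $1$.*

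Our last theorem applies to arbitrary families of weights, even exponentially small ones.

**Theorem 3.** *For every $L\ge2$ there is $c>0$ such that the following holds for $L$-layer BNNs with one action and width $N$ in layers $2,\dots,L$. If $F$ is a $k$-program and $N\ge(2k)^{1/c}$, then every set containing at least a $2^{-cN^2}$ fraction of all weight assignments has a member that simulates $F$ under some normalization.*

*Consequently, if a family contains such a fraction for all large $N$, then plain problems with weights in that family are NP-hard for unary horizons and PSPACE-hard for binary horizons, under non-uniform polynomial-size reductions.*

The exponent $N^2$ is optimal. Suppose that all weights entering layer 2 equal $1$, as they do in a $2^{-N(N+1)}$ fraction of the assignments. The successor state then depends only on the sum of the $N+1$ inputs, so at most $N+3$ states are reachable. Repeated squaring of their Boolean adjacency matrix decides feasibility in polynomial time, even for binary $H$.

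The same example shows that Theorem 1 needs $p>0$. Polynomial width is also necessary, since a layer of width less than $k$ prevents simulation of the identity on $k$ registers.

## 4 Networks with Hidden Layers

We use Hoeffding's inequality throughout: a sum of $r$ independent variables in $[-1,1]$ exceeds its mean by $t$ with probability at most $\exp(-t^2/(2r))$. The bound also holds for sampling without replacement.

### 4.1 Programming One Layer

We first control the expected output of a neuron.

**Lemma 2.** *Let $\varphi:\{-d,-d+2,\dots,d\}\to\mathbb Q$ satisfy $|\varphi|\le1/(d+1)$. One can sample $(\gamma,\beta)$ with $|\beta|\le d+1$ so that $\mathbb E\operatorname{sgn}(\gamma\Delta+\beta)=\varphi(\Delta)$ for every $\Delta$ in the domain. If $\varphi$ is nondecreasing, one can take $\gamma=1$.*

*Proof.* Put $t_i=-d+2i$. Telescoping gives
$$\varphi(\Delta)=\frac{\varphi(t_0)+\varphi(t_d)}2+\sum_{i=1}^d\frac{\varphi(t_i)-\varphi(t_{i-1})}2\,\operatorname{sgn}(\Delta-t_i+1).$$
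The absolute values of the $d+1$ coefficients sum to at most $1$. Choose each of the $d+1$ functions with probability equal to the absolute value of its coefficient, and negate it if the coefficient is negative. Split the remaining probability equally between the constants $\pm1$. Constants are realized by $\gamma=1$ and $\beta=\pm(d+1)$. □

A *bridge* consists of $d$ source neurons, a *pool* of $M$ neurons, and $e$ target neurons. Pool neuron $j$ has weights $u_j\in\{\pm1\}^d$ from the sources and $v_j\in\{\pm1\}^e$ to the targets.

Fix a degree $q\in\{1,2\}$ and let $D=e\binom dq$. Define $f_j\in\{\pm1\}^D$, indexed by a target $y$ and a set $I$ of $q$ sources, and its Gram matrix by
$$f_j(y,I)=v_{jy}\prod_{i\in I}u_{ji},\qquad \Gamma=\frac1M\sum_j f_jf_j^{\top}.$$
Given a rational $\lambda\in(0,1]$ and a confidence parameter $s\ge1$, we set and require
$$\rho=\frac{\lambda}{(d+1)^2D^2},\qquad M\ge 32\rho^{-2}(d+e+s+1).\tag{1}$$
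The bridge is *balanced* if $|\sum_jv_{jy}u_{ji}|\le\rho M$ for all $y,i$.

**Lemma 3.** *Assume (1) and $\Gamma\succeq\lambda\,\mathrm{Id}$. For each target $y$, let $Q_y$ be a homogeneous multilinear polynomial of degree $q$ with rational coefficients in $[-1,1]$. A randomized polynomial-time algorithm normalizes the pool so that, with probability at least $1-2^{-s}$, its outputs $z_j(x)$ satisfy*
$$\Big|\sum_jv_{jy}z_j(x)-\rho MQ_y(x)\Big|\le\frac{\rho M}2\quad\text{for all } y \text{ and } x\in\{\pm1\}^d.\tag{2}$$
*The pool biases are at most $d+1$ in absolute value. If the bridge is balanced, all scalings equal $1$.*

*Proof.* Collect the coefficients of the $Q_y$ in $\alpha\in[-1,1]^D$ and let $\zeta_j=f_j^\top\Gamma^{-1}\alpha$. Then $|\zeta_j|\le D/\lambda$ and $\sum_j\zeta_jf_j=M\alpha$.

Let $\psi_1(\Delta)=\Delta$ and $\psi_2(\Delta)=(\Delta^2-d)/2$. Since $\psi_q(u_j\cdot x)=\sum_{|I|=q}\prod_{i\in I}u_{ji}x_i$, we have $|\psi_q|\le D$ and
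$$\sum_jv_{jy}\,\zeta_j\,\psi_q(u_j\cdot x)=MQ_y(x).$$

Put $\chi=1$ if the bridge is balanced and $\chi=0$ otherwise, and define
$$\varphi_j(\Delta)=\frac{\chi\Delta}{(d+1)^2}+\rho\,\zeta_j\,\psi_q(\Delta).$$
The second term is at most $(d+1)^{-2}$ in absolute value. Hence $|\varphi_j|\le1/(d+1)$. If $\chi=1$, then $\varphi_j$ is nondecreasing, because $\Delta$ moves in steps of $2$.

Normalize the pool neurons independently by Lemma 2. The expectation of $\sum_jv_{jy}z_j(x)$ differs from $\rho MQ_y(x)$ by at most $d\rho M/(d+1)^2\le\rho M/4$. The sum deviates from its expectation by more than $\rho M/4$ with probability at most $2\exp(-\rho^2M/32)$. A union bound over the $2^de$ pairs $(x,y)$ finishes the proof. □

We apply (2) as follows. Give target $y$ scaling $1$ and bias $\rho Mb_y$. Whenever $|Q_y(x)+b_y|\ge1$, its normalized input has the sign of $Q_y(x)+b_y$ and absolute value at least
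$$\rho M/2>d.\tag{3}$$

The hypothesis of Lemma 3 is deterministic and can be tested in polynomial time on given weights. We now show that random weights satisfy it. Call a random weight *free* if it takes each value with probability at least $p$. Its variance is then at least $2p$. An index $(y,I)$ is *covered* if, for at least half of the pool neurons $j$, all weights in the product $f_j(y,I)$ are free.

**Lemma 4.** *Let the weights of a bridge be independent, and let (1) hold with $\lambda=p^3/(4D)$. Suppose that all indices are covered, or that $q=1$, $d\ge2$ and all indices not involving one particular source are covered. Then $\Gamma\succeq\lambda\,\mathrm{Id}$ with probability at least $1-2^{-s}$. For uniform weights, this event may be taken to include that the bridge is balanced.*

*Proof.* Consider the seminorm given by $\nu(\theta)^2=\theta^\top\mathbb E[\Gamma]\theta=\frac1M\sum_j\mathbb E(\theta\cdot f_j)^2$. Expand $\theta\cdot f_j$ in the centered weights. Its coefficients of top degree are still the $\theta_{y,I}$, and distinct centered monomials are orthogonal. Therefore
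$$\nu(\theta)^2\ge\tfrac12(2p)^{q+1}\sum_{(y,I)\text{ covered}}\theta_{y,I}^2.\tag{4}$$
If all indices are covered, this gives $\mathbb E\Gamma\succeq2\lambda\,\mathrm{Id}$.

In the other case write $\theta=\theta^0+\theta'$, where $\theta^0$ is the part on the exceptional source. By (4), $\|\theta'\|\le\nu(\theta)/(\sqrt2\,p)$. The exceptional weight squares to $1$, and at least half of the weights into each target are free. Hence $\nu(\theta^0)^2\ge p\|\theta^0\|^2$, and
$$\sqrt p\,\|\theta^0\|\le\nu(\theta)+\nu(\theta')\le\nu(\theta)+\sqrt D\,\|\theta'\|.$$
These bounds give $\|\theta\|^2\le2D\,\nu(\theta)^2/p^3$, so again $\mathbb E\Gamma\succeq2\lambda\,\mathrm{Id}$.

Each entry of $\Gamma$ differs from its mean by more than $\rho$ with probability at most $2\exp(-\rho^2M/2)$. For uniform weights, the same bound applies to each of the $de$ balance conditions. By (1), the total failure probability is at most $2^{-s}$. If no entry fails, then $\|\Gamma-\mathbb E\Gamma\|\le D\rho\le\lambda$. □

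### 4.2 Programming the Network

The constructions for Theorem 1 use disjoint *blocks* of neurons, placed before the weights are drawn. Each block lies in one of the layers $2,\dots,L$ and has at least $k$ neurons. A block in layer $L$ consists of state variables, so we regard it as lying in layer 1 as well.

For use in Section 6, we prove the simulation under the following assumption, which every $p$-perturbation satisfies.

> **(∗)** The weights are independent, with known rational means. For every neuron in a block, at least $3/4$ of its weights from each block in the preceding layer are free, and so are at least $3/4$ of its weights to each block in the following layer. Either $m=1$ or all weights leaving action neurons are free.

Under (∗), Lemma 4 with $q=1$ applies to every bridge between blocks, even when the actions are added to its sources.

*Proof of Theorem 1 for $L\ge3$.* Set $s=k+L$ and proceed as follows.

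1. Choose layers $1=l_0<l_1<\dots<l_h=L$ with gaps of $2$, except that the last gap is $3$ if $L$ is even.
2. Take a block of $k$ neurons in each of $l_1,\dots,l_h$. The last block is $X$.
3. Assign the map $F$ to the first gap, with $X$ and all actions as sources. Actions other than the first get coefficient zero. Assign the identity to every later gap.
4. In a gap of $2$, take a pool in the middle layer and apply Lemmas 4 and 3.
5. In a gap of $3$, take pools $P$ and $P'$ in the two middle layers. Draw uniform *auxiliary* weights $v'_{jy}$ from $P$ to the targets, and normalize $P$ as in step (4). Then apply the lemmas to the actual bridge from $P$ through $P'$ to the targets, with the linear forms $\sum_{j\in P}v'_{jy}z_j$ and with the target biases from the first application as offsets.
6. Freeze all other neurons.

Every map in step (3) has the form $\operatorname{sgn}(Q_y+b_y)$ with $|Q_y+b_y|\ge1$, so step (4) computes it exactly. In step (5), inequality (3) shows that the auxiliary affine forms have the desired signs, with margin at least $1$, on every output that $P$ can produce. The second bridge therefore reproduces these signs.

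By (1), all blocks can have size $(k/p)^{O(1)}$. There are at most $L$ bridges, so the failure probability is at most $2L\cdot2^{-s}\le2^{-k}$. If the weights are uniform, the bridges are balanced and no negative scaling is used. □

*Proof of Theorem 2.* Let $E$ be the edge set. Put $Q(a)=-\sum_{ii'\in E}a_ia_{i'}$ and $b=|E|-2r+1$. Then
$$Q(a)+b=2(\operatorname{cut}(a)-r)+1,$$
which is odd, and positive exactly when the cut defined by $a$ has at least $r$ edges.

Fix any initial state and absorb it into the biases. Use the preceding construction with $s=m+L$ and a single neuron in each of $l_1,\dots,l_h$. The first bridge has the actions as sources and uses $q=2$, $Q$ and $b$. All weights are free, so Lemma 4 applies. The neuron in layer $L$ is the goal variable. □

## 5 Networks without Hidden Layers

When $L=2$, the pool must consist of state variables. Pool neurons then receive input from one another, and this interference can overwhelm the signal from the registers. We remove it with a *clock*: a set of neurons that oscillates regardless of the others and silences the pool and the registers in turn.

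**Lemma 5.** *Let $L=2$, assume (∗), and let $Z$ be a union of blocks with $|Z|\le R$. Using $s(R/p)^{O(1/p)}$ further neurons, in blocks of size at least $R$, a randomized algorithm finds with probability at least $1-2^{-s}$ a set $C$ of these neurons and signs $\sigma\in\{\pm1\}^C$ such that $h_j=\sum_{i\in C}\sigma_iw_{ij}$ satisfies*
$$\sigma_jh_j<-R\quad(j\in C),\qquad |h_j|>R\quad(j\in Z).\tag{5}$$
*The running time is polynomial in the size of the input.*

*Proof.* Let $K=\lceil c_0R^4/p^3\rceil$ for a large absolute constant $c_0$. Choose a rational $\delta>0$ and an integer $B$ with
$$16\ln(8K)\le\delta^2K\le17\ln(8K),\qquad B=16K^2(8K)^{\lceil17/p\rceil}.$$
For large $c_0$ we have $\delta\le p$. One attempt uses a block $C_0$ of size $K$ and blocks $C_1,\dots,C_K$ of size $B$.

1. Draw independent uniform signs $\sigma_i$ for $i\in C_0$, and $\eta_1,\dots,\eta_K$.
2. For $j\in C_g$ with $g\ge1$, define a *tilted* product law for the weights between $j$ and $C_0$, in both directions. It shifts the mean of each free weight between $j$ and $i$ by $-\delta\sigma_i\eta_g$ and leaves the other weights unchanged. Let $\Lambda_j$ be the ratio of the tilted to the true probability of the observed weights.
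3. Independently for each $g\ge1$, select $j_g\in C_g$ with probability proportional to $\Lambda_j$.
4. Set $\sigma_{j_g}=\eta_g$ and $C=C_0\cup\{j_1,\dots,j_K\}$.

*A planted experiment.* For the analysis, draw the signs as in step (1) and choose each $j_g$ uniformly from $C_g$. Then draw the weights between $j_g$ and $C_0$ from the tilted law, and all other weights from the true law.

Given the signs, the planted weights have density $\prod_g\bar\Lambda_g$ with respect to the true weights, where $\bar\Lambda_g=B^{-1}\sum_{j\in C_g}\Lambda_j$. Given both signs and weights, the $j_g$ are distributed exactly as in step (3).

Shifting the mean $\mu$ of a free weight by $\pm\delta$ gives a likelihood ratio with second moment $1+\delta^2/(1-\mu^2)\le1+\delta^2/(2p)$. Thus, under the true law and given the signs, the $\Lambda_j$ are independent with mean $1$ and
$$\mathbb E\Lambda_j^2\le\Big(1+\frac{\delta^2}{2p}\Big)^{2K}\le(8K)^{17/p}.$$
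It follows that $\mathbb E|\bar\Lambda_g-1|\le1/(4K)$. Summing over $g$, the actual and planted experiments are within total variation distance $1/4$.

*The first condition in (5).* Work in the planted experiment. Fix one of the $2K$ positions in $C$, and condition on the neuron $j$ occupying it and on $\sigma_j$. The $2K-1$ terms $\sigma_j\sigma_iw_{ij}$ from the other positions are independent.

An untilted weight gives a term of mean zero, because $\sigma_i$ is uniform. A tilted weight gives a term of mean $-\delta$. If $j\notin C_0$, then at least $3K/4$ of its weights from $C_0$ are tilted, by (∗). If $j\in C_0$, then its weight from each $j_g$ is tilted with probability at least $3/4$. In both cases the sum has mean at most $-3\delta K/4$.

The sum therefore exceeds $-\delta K/4$ with probability at most $\exp(-\delta^2K/16)\le1/(8K)$. Adding the self-weight, with probability at least $3/4$ every $j\in C$ satisfies
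$$\sigma_jh_j\le1-\delta K/4\le1-\sqrt{K\ln(8K)}<-R.$$
In the actual experiment this holds with probability at least $1/2$.

*The second condition in (5).* The selection does not inspect weights entering $Z$. Given $C$ and $\sigma$, each $h_j$ with $j\in Z$ is therefore a sum of independent bounded terms, with total variance at least $pK$. The Berry–Esseen theorem gives $\Pr[|h_j|\le R]=O(R/\sqrt{pK})$. For large $c_0$, the sum of these probabilities over $Z$ is at most $1/4$.

An attempt thus succeeds with probability at least $1/4$, and (5) can be checked. We make $4s$ attempts on disjoint blocks, and these are independent. □

*Proof of Theorem 1 for $L=2$.* Set $s=k+2$ and proceed as follows.

1. Take disjoint blocks $X$ and $P$ of sizes $k$ and $M=(k/p)^{O(1)}$. Apply Lemmas 4 and 3 to the bridge from $X$ and the actions, through $P$, to $X$, so that in isolation it computes $F$. Let $(\gamma_j,\beta_j)$ be the resulting parameters on $Z=X\cup P$. They satisfy $|\beta_j|\le kM$.
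2. Obtain $C$ and $\sigma$ from Lemma 5 with $R=2|Z|+m+kM$. Give each neuron of $C$ the rule $\operatorname{sgn}(\Delta)$.
3. Put $\varepsilon_j=1$ on $P$ and $\varepsilon_j=-1$ on $X$. Define the *idle value* of $j\in Z$ as $\iota_j=-\varepsilon_j\gamma_j\operatorname{sgn}(h_j)$.
4. For $j\in Z$, let $\kappa_j=\sum_i\iota_iw_{ij}$, where $i$ ranges over the block containing $j$. Give $j$ the rule
$$\operatorname{sgn}\big(\gamma_j(\Delta-\varepsilon_jh_j-\kappa_j)+\beta_j\big).\tag{6}$$
5. Freeze all other neurons. Start $C$ at $\sigma$ and $P$ at its idle values.

The neurons of $Z$ and the actions contribute at most $R$ in absolute value to any input sum. By (5), the clock therefore holds $\sigma$ at odd times and $-\sigma$ at even times, whatever the planner does.

When the clock holds $-\varepsilon_j\sigma$, the argument in (6) is within $R$ of $-2\gamma_j\varepsilon_jh_j$. By (5), neuron $j$ then takes its idle value. Hence $P$ is idle at all odd times and $X$ is idle at all even times.

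At an odd time, let $X$ hold $x$ and let the actions be $a$. A pool neuron receives $\Delta=h_j+\kappa_j+u_j\cdot(x,a)$, so (6) gives its output $z_j(x,a)$ in the isolated bridge. At the following even time, a register $y$ receives
$$\Delta=-h_y+\kappa_y+\sum_{j\in P}v_{jy}z_j(x,a),$$
plus an action contribution of absolute value at most $m$. Rule (6) cancels the first two terms, and the margin (3) exceeds $m$. Thus $X$ holds $F(x,a_1)$ at the next odd time.

The construction uses $(k/p)^{O(1/p)}$ neurons and fails with probability at most $3\cdot2^{-s}\le2^{-k}$. It introduces no negative scalings beyond those of step (1). □

## 6 Dense Families of Weights

Within an arbitrary family, the weights may be strongly dependent. We use entropy to find a subnetwork on which most of them can nevertheless be drawn independently.

**Lemma 6.** *For every $J\ge2$ there is $c>0$ with the following property. Let $T\ge2$ and $N\ge256T^3$. Let $\mathcal F$ contain at least a $2^{-cN^2}$ fraction of all $J$-colorings of the pairs of $[N]=\{1,\dots,N\}$. Then there are a set $S$ of $T$ points and fixed colors for at most $1/50$ of its pairs, such that coloring its remaining pairs independently and uniformly gives the restriction of a member of $\mathcal F$ with probability at least $3/4$.*

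*Proof.* Choose $c$ with $J\sqrt{10c}\le1/200$. Take a uniform member of $\mathcal F$ and an independent uniform ordering $\pi$ of $[N]$. Let $\xi_{ab}$ be the color of $\{\pi(a),\pi(b)\}$. Write $\operatorname{Ent}$ for entropy in bits, always conditioned on $\pi$.

For $r\ge2$, let $g(r)$ be the entropy of $\xi_{12}$ given the colors of all other pairs in $[r]$. By symmetry, the same value results for any pair within any $r$ positions. The function $g$ is nonincreasing and at most $\log J$.

Reveal the pairs $a<b$ in order of $b$ and then of $a$. When $\xi_{ab}$ is revealed, all other pairs in $[a]\cup\{b\}$ are known. Hence
$$\binom N2\log J-cN^2\le\log|\mathcal F|\le\sum_{a<b}g(a+1).$$
At least $N^2/10$ pairs have $a\ge N/2$. Therefore
$$g(r)\ge\log J-10c\qquad(2\le r\le N/2).\tag{7}$$
At least $N/(4T)$ positive multiples $r$ of $T$ satisfy $r+T\le N/2$. By (7), one of them has $g(r)-g(r+T)\le40cT/N\le T/N$.

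Let $S$ consist of the points in positions $r+1,\dots,r+T$, and let $\xi_S$ be its coloring. Let $\Phi$ record $\pi$ and the colors of all pairs of positions in $[r+T]$ that are not inside $S$. For a pair $ab$ inside $S$, we have $\operatorname{Ent}(\xi_{ab}\mid\Phi)\le g(r+2)\le g(r)$. Conditioning also on the other pairs inside $S$ gives exactly $g(r+T)$. The chain rule yields
$$\sum_{ab}\operatorname{Ent}(\xi_{ab}\mid\Phi)-\operatorname{Ent}(\xi_S\mid\Phi)\le T^2\big(g(r)-g(r+T)\big)\le\frac1{256}.$$

The left side is the expected relative entropy of the conditional law of $\xi_S$ with respect to the product of its marginals $\mu_{ab}$. By Pinsker's and Jensen's inequalities, their expected total variation distance is at most $1/16$. Suppose that we draw $\Phi$ and then color the pairs of $S$ independently according to the $\mu_{ab}$. The result fails to extend to a member of $\mathcal F$ with probability at most $1/16$.

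Write each $\mu_{ab}$ as a mixture of the uniform law, with weight $J\min\mu_{ab}$, and a residual law. The residual weight is at most $J$ times the total variation distance of $\mu_{ab}$ from uniform. By (7) and Pinsker's inequality, its expectation is at most $J\sqrt{10c}\le1/200$.

Now sample in two stages. First draw $\Phi$, decide which pairs use their residual laws, and fix the colors of those pairs. Then color the rest uniformly. By Markov's inequality, the first stage fixes more than $1/50$ of the pairs with probability at most $1/4$. It leaves a conditional failure probability above $1/4$ with probability at most $1/4$. Some outcome of the first stage avoids both events. □

*Proof of Theorem 3.* By padding, assume that $k$ exceeds a large constant. Let $N_0=k^{O(1)}$, with $N_0\ge50$, be a width sufficient for the constructions of Sections 4 and 5 with $p=1/2$. Put $T=2N_0$.

Number the neurons of each layer $2,\dots,L$ from $1$ to $N$, and number the state neurons of layer 1 as in layer $L$. By averaging, we can fix the action weights and the weights joining equally numbered neurons so that the given set still has density at least $2^{-cN^2}$ in the remaining weights.

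For $i\ne j$, regard the $2(L-1)$ weights between neurons numbered $i$ and neurons numbered $j$ as the color of $\{i,j\}$. Apply Lemma 6 with $J=4^{L-1}$. After decreasing $c$ if necessary, the assumption $N\ge(2k)^{1/c}$ ensures $N\ge256T^3$. We obtain a distribution on the weights of the subnetwork indexed by $S$, in which each weight is either fixed or independent and uniform.

The graph of fixed pairs has average degree at most $T/50$. Keep $N_0$ points of degree at most $T/25$. Among the corresponding neurons, each has at most $T/25+1\le N_0/10$ fixed weights from the preceding layer, and at most as many to the following layer.

Place the blocks of the construction uniformly at random among these neurons. A given neuron and a given block violate the $3/4$ requirement in (∗) with probability $\exp(-\Omega(k))$, since blocks have size at least $k$. There are only $k^{O(1)}$ such pairs. Hence some placement satisfies (∗), with $m=1$.

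For this placement, the subnetwork can be normalized to simulate $F$ with probability at least $1-2^{-k}$, using scalings of both signs. With probability at least $3/4$, its weights extend to a member of the given set. Both events occur for some outcome. Take that member and freeze all neurons outside the subnetwork.

The hardness statement follows from Lemma 1, with one normalized network as advice for each input length. □

## 7 Related Work, Conclusions and Future Work

The closest result is the NP-completeness theorem of Say et al. [12]. Cheng et al. [4] and Goyal and Dutta [7] prove related hardness results for BNN verification. All three construct the weights from the instance. It is also classical that iterated threshold networks with designed weights carry out polynomial-space computations [10], so we regard Lemma 1 and Proposition 1 as background. Our contribution is Theorems 1–3.

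Soltanalian [13] constructs ReLU verification instances whose hardness survives random parameter noise. That result chooses the base network and all its parameters before the noise. Ours holds for every sufficiently wide base network, but chooses the normalization afterwards. Neither implies the other.

Several of our tools have precedents. Giannou et al. [6] program random ReLU networks through their normalization layers by inverting a Khatri–Rao product, and the linear system in Lemma 3 follows that idea. Real scalings cannot pass through a sign activation, so we realize the coefficients as probabilities, in the manner of Maurey's sampling argument [2]. Bhaskara et al. [3] study the conditioning of perturbed Khatri–Rao products. Malach et al. [9] relate neuron selection to random features. Williams et al. [15] switch off neurons through their biases and prove approximation theorems for random networks. Their recurrent result concerns continuous activations and finite trajectories, and gives no polynomial width bound. The selection rule in Lemma 5 is a form of the likelihood encoder [14]. The conditioning in Lemma 6 adapts correlation rounding [11] to exchangeable arrays [1], and its conclusion resembles reductions to bit-fixing sources in cryptography [5].

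We have shown that the hardness of BNN planning persists near every sufficiently wide weight assignment and inside every sufficiently dense family, with a density exponent of optimal order. The polynomial width bounds are large, so the theorems make no prediction about existing benchmarks. We leave open whether hardness persists when the normalization is also random, whether positive scalings suffice for $p<1/2$, and whether the width for $L=2$ can be polynomial in $1/p$.

## References

1. Aldous, D.J.: Representations for partially exchangeable arrays of random variables. Journal of Multivariate Analysis 11(4), 581–598 (1981)
2. Barron, A.R.: Universal approximation bounds for superpositions of a sigmoidal function. IEEE Transactions on Information Theory 39(3), 930–945 (1993)
3. Bhaskara, A., Charikar, M., Moitra, A., Vijayaraghavan, A.: Smoothed analysis of tensor decompositions. In: STOC (2014)
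4. Cheng, C.H., Nührenberg, G., Huang, C.H., Ruess, H.: Verification of binarized neural networks via inter-neuron factoring. In: VSTTE, pp. 279–290 (2018)
5. Coretti, S., Dodis, Y., Guo, S., Steinberger, J.: Random oracles and non-uniformity. In: EUROCRYPT (2018)
6. Giannou, A., Rajput, S., Papailiopoulos, D.: The expressive power of tuning only the normalization layers. In: COLT (2023)
7. Goyal, H., Dutta, S.: Some complexity results for robustness verification for binarized neural networks. arXiv:2606.18918 (2026)
8. Hubara, I., Courbariaux, M., Soudry, D., El-Yaniv, R., Bengio, Y.: Binarized neural networks. In: NIPS (2016)
9. Malach, E., Yehudai, G., Shalev-Shwartz, S., Shamir, O.: Proving the lottery ticket hypothesis: Pruning is all you need. In: ICML (2020)
10. Orponen, P.: The computational power of discrete Hopfield nets with hidden units. Neural Computation 8(2), 403–415 (1996)
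11. Raghavendra, P., Tan, N.: Approximating CSPs with global cardinality constraints using SDP hierarchies. In: SODA (2012)
12. Say, B., Devriendt, J., Nordström, J., Stuckey, P.J.: Theoretical and experimental results for planning with learned binarized neural network transition models. In: CP (2020)
13. Soltanalian, M.: Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375 (2026)
14. Song, E.C., Cuff, P., Poor, H.V.: The likelihood encoder for lossy compression. IEEE Transactions on Information Theory 62(4) (2016)
15. Williams, E., et al.: Expressivity of neural networks with random weights and learned biases. arXiv:2407.00957 (2024)
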